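\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dcov}{\operatorname{dCov}^2}

\title{Validity and Consistency of Block Permutation for Temporal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence of two time series can be tested by summing a dependence measure over lags and permuting one series in blocks. Shen, Chung, Mehta, Xu and Vogelstein state that this test is asymptotically valid and universally consistent. Both statements are false under the assumptions as printed. This paper corrects them and gives a short proof based on one count of index clusters, for dependence measures given by a general V-statistic. For finitely dependent series, consistency holds with any number $o(n)$ of lags. Validity holds for independent series and a fixed number of lags, under a non-degeneracy condition that distance covariance and the Hilbert--Schmidt independence criterion always satisfy. The number and the length of the blocks may diverge at any rate. Five counterexamples show that the corrections cannot simply be omitted.
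\end{abstract}

\section{Introduction}

Observations recorded over time are rarely exchangeable, so shuffling them one by one does not calibrate a test of independence. This affects measures designed for i.i.d.\ samples, such as distance covariance \citep{szekely} and the Hilbert--Schmidt independence criterion, or HSIC \citep{gretton}. \citet{shen} therefore shuffle blocks of consecutive observations. Their main results, Theorems 3 and 4, assert that the rejection probability tends to the nominal level under the null and to $1$ under the alternative. Their argument compares laws of quadruples for validity. For consistency it conditions on the number of unmoved blocks and uses the asymptotics of partial derangements.

Related resampling schemes have a developed theory. \citet{wild} study a wild bootstrap for kernel tests, and \citet{kirch} treats block permutation in change-point problems through limit theorems for rank statistics. Closest to the present problem, \citet{betken} justify a block bootstrap for distance covariance by Wasserstein bounds for empirical measures of blocks. These works allow dependence of infinite range, but concern other tests.

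In this paper, we prove validity and consistency from one observation: once the permutation is fixed, each sample pair depends on boundedly many others. Counting clusters of indices then gives a moment bound, from which consistency follows by Markov's inequality. The same count shows that the observed and permuted statistics are asymptotically i.i.d., which gives validity. No derangements, couplings or limit theorems conditional on the data are needed. The main outside tools are the spectral theorem and the method of moments.

We do not prove the statements of \citet{shen} exactly as printed, because they are false. We assume three things that their proofs use: joint independence at long lags and, for validity, independence of the whole series and a fixed number of lags. Validity also needs a non-degeneracy condition. Finally, we read their informally described class of dependence measures as V-statistics. This covers distance covariance and HSIC, and extends to their unbiased and normalized forms, but does not cover multiscale graph correlation.

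The ingredients are classical. The decomposition of the statistic goes back to \citet{hoeffding48}, and Lemma~\ref{lem:count}(b) is a simple case of the central limit theorem for dependency graphs \citep{janson}, which we reprove. Comparing independently permuted copies of a statistic is due to \citet{hoeffding52}. So is the route to consistency, which \citet{rindt} followed for HSIC on i.i.d.\ data. Conditioning on the permutations of locally dependent data appears in \citet{song}. First-order degeneracy and the form of the null limit are well known for the standard measures; see \citet{kroll} for dependent data.

\section{Method}

\subsection{The Hypotheses}
Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary series in $\mathbb R^p\times\mathbb R^q$, observed at $t=1,\ldots,n$. Write $F_l$ for the law of $(X_{t+l},Y_t)$ and $P=F_X\times F_Y$ for the product of the marginals. Given a lag limit $L$, the hypotheses are
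\[
H_0:\ F_l=P \text{ for all } 0\le l\le L,\qquad H_A:\ F_l\ne P\text{ for some } 0\le l\le L.
\]

\subsection{The Block Permutation Test}
Put $b=\lceil n/B\rceil$ and cut $1,\ldots,Bb$ into $B$ consecutive blocks of length $b$. Reorder the blocks uniformly at random, independently of the data, and subtract $n$ from the entries that exceed $n$. Call the first $n$ entries $\pi(1),\ldots,\pi(n)$.

Let $\hat\tau_l^\pi$ be a sample dependence measure computed from the $N=n-l$ pairs
\begin{equation}\label{eq:pairs}
Z_t=(X_{t+l},Y_{\pi(t)}),\qquad t=1,\ldots,N.
\end{equation}
We drop the superscript when $\pi$ is the identity. The statistic and the p-value are
\[
T_n^\pi=\sum_{l=0}^L\frac{n-l}{n}\,\hat\tau_l^\pi,\qquad p_n=\Pr(T_n^\pi>T_n\mid\text{data}).
\]
This is the p-value in the proofs of \citet{shen}; Step 4 of their algorithm prints the inequality reversed. For $\alpha\in(0,1)$, let $z_{n,\alpha}$ be the smallest $z$ with $\Pr(T_n^\pi\le z\mid\text{data})\ge1-\alpha$. The test rejects when $T_n\ge z_{n,\alpha}$, or equivalently when $p_n\le\alpha$.

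\section{Supporting Theory}

We list the assumptions, relate them to the original ones, and then state the results. The proofs are in the Appendix.

\subsection{Assumptions}
\begin{itemize}
\item[(A1)] The series is strictly stationary. Both $X_t$ and $Y_t$ are non-constant and have finite moments of all orders.
\item[(A2)] For some fixed $M\ge1$, the collections $(X_t,Y_t)_{t\le0}$ and $(X_t,Y_t)_{t\ge M}$ are independent.
\item[(A3)] $L=o(n)$.
\item[(A4)] $B\to\infty$ and $n/B\to\infty$.
\item[(A5)] For a symmetric Borel kernel $h$ of at most polynomial growth, the sample measure is
\[
\hat\tau=N^{-m}\sum_{t_1,\ldots,t_m=1}^N h(Z_{t_1},\ldots,Z_{t_m}).
\]
\item[(A6)] For every law $F$ with finite moments, $\tau(F)=\int h\,dF^m$ is non-negative, and it vanishes exactly when $F$ is a product law.
\end{itemize}

In place of (A2), \citet{shen} ask that pairs of observations at lags $l\ge M$ be independent up to $O(1/n)$, where $M\le L$ may grow. The proof of their Theorem 2, on which both main results rest, takes $L$ fixed. Then $M$ is bounded and the $O(1/n)$ error is zero. The proof of their Theorem 1 applies this independence to groups of observations, which is (A2). We do not need their conditions $L\ge M$ and $n/B\ge M$.

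They describe the sample measure as $N^{-2}\sum_{i,j}\gamma_N(i,j)$, where pairs other than $Z_i,Z_j$ enter $\gamma_N(i,j)$ with weight $O(1/N)$. Assumption (A5) makes this precise by taking $\gamma_N(i,j)$ to be the average of $h(Z_i,Z_j,\ldots)$ over its other arguments. The kernel need not be continuous.

\subsection{Convergence of the Observed and Permuted Statistics}
Assumptions (A1)--(A6) are in force in all three theorems.

\begin{theorem}\label{thm:conv}
For each $l\le L$ we have $\EE(\hat\tau_l-\tau(F_l))^2=O(1/(n-l))$. Moreover,
\[
\EE\Big|T_n-\sum_{l=0}^L\tau(F_l)\Big|=O\Big(\frac1{\sqrt n}+\frac Ln\Big),
\qquad
\EE|T_n^\pi|=O\Big(\frac1B+\frac Ln\Big).
\]
\end{theorem}

\subsection{Validity and Consistency}

\begin{theorem}[Asymptotic Validity]\label{thm:valid}
Under $H_0$, $T_n\to0$ in probability. Suppose further that the series $(X_t)$ and $(Y_t)$ are independent, that $L$ is fixed, and that $nT_n$ does not converge in probability to a constant. Then $p_n$ is asymptotically uniform on $[0,1]$, so
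\[
\Pr(T_n\ge z_{n,\alpha})\to\alpha .
\]
The condition on $nT_n$ is automatic for distance covariance and for HSIC with a fixed Gaussian kernel.
\end{theorem}

Independence of the two series is also used by \citet{shen}, whose proof factorizes the law of $(X_i,X_j,Y_u,Y_v)$.

\begin{theorem}[Testing Consistency]\label{thm:cons}
Under $H_A$,
\[
\Pr(T_n\ge z_{n,\alpha})\to1 .
\]
If $L\ge M$, then also $T_n\to c=\sum_{l=0}^{M-1}\tau(F_l)>0$ in probability.
\end{theorem}

An estimate of $p_n$ from $R$ random permutations is unbiased, with mean squared error at most $1/(4R)$. With that estimate the proof of Theorem~\ref{thm:cons} applies for every $R$, and Theorem~\ref{thm:valid} holds whenever $R\to\infty$.

\section{Counterexamples}

Each example below satisfies all the printed assumptions of \citet{shen} and contradicts one of their main theorems. None is used in the proofs. We take $n$ divisible by $B$. Unless stated otherwise, the measure is the squared distance covariance $\dcov$. On $\pm1$-valued data this is the squared ordinary covariance, because $|x-x'|=1-xx'$.

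\paragraph{Pairwise Independence at Long Lags}
Let $X_t$ be i.i.d.\ fair signs, take $L=1$, and toss one fair coin. Set $Y=X$ on heads and $Y=-X$ on tails. All the variables are pairwise independent, so $H_0$ holds. Yet Theorem~\ref{thm:cons}, applied given the coin, shows that $T_n\to1$ and that the rejection probability tends to $1$. If on tails $Y$ is instead an independent copy of $X$, then $H_A$ holds, and Theorems~\ref{thm:valid} and~\ref{thm:cons} show that the power tends to $(1+\alpha)/2$. So (A2) cannot be replaced by its pairwise form.

\paragraph{Growing Dependence Range}
Let $X_t=Y_t=\sum_{j\ge1}2^{-j}\epsilon_{t+j}$ with i.i.d.\ fair bits $\epsilon_t$. Up to time reversal, this is a standard non-mixing autoregression \citep{andrews}. Take $M=L=\lceil\log_2n\rceil$ and $n=B^2$ with $B$ even. Truncating the sums after $M$ digits shows that the joint distribution function of any fixed number of observations factorizes across gaps of length $M$, up to $O(1/n)$.

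Let $f(x,y)=(-1)^k$ for the least $k\ge1$ with $y=2^kx\bmod1$, and $f(x,y)=0$ if there is none. Almost surely $f(X_s,Y_t)=(-1)^{t-s}\mathbf 1\{t>s\}$. Use
\[
\tau=\dcov+100D^2,\qquad D(F)=\int f\,dF-\int f\,d(F_X\times F_Y).
\]
The sample $\dcov$ lies in $[0,4]$, and the sample version of the second integral is $O(1/n)$ because the signs alternate. The sample version of the first integral is $0$ on the observed data. After permutation it is $(-1)^l/2+o_P(1)$ uniformly in $l$, since a fraction $1/2+o_P(1)$ of the indices have $\pi(t)>t$. Thus $\hat\tau_l\le4+o(1)$ and $\hat\tau_l^\pi\ge25-o_P(1)$. The power tends to $0$ although $X=Y$.

\paragraph{Independence at Each Lag Only}
Let $U_t=\operatorname{sign}(\eta_{t+1}+\cdots+\eta_{t+M})$ with i.i.d.\ standard normal $\eta_t$. By the arcsine formula, $v=\sum_d\EE U_0U_d\ge M/2$. Let $X_t$ be i.i.d.\ fair signs independent of $U$, put $Y_t=X_tU_t$, and take $L=1$. All the variables $X_s,Y_t$ are pairwise independent, and (A2) holds. By Lemma~\ref{lem:count}(b), $nT_n\ge n\hat\tau_0\Rightarrow v\chi_1^2$.

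On the other hand, $N\hat\tau_l^\pi=A_l^2+o_P(1)$, where $A_l=N^{-1/2}\sum_tX_{t+l}Y_{\pi(t)}$. Given $\pi$, the $(s,t)$ term of $A_l^2$ has mean zero unless $s=t$, or $s+l=\pi(t)$, or both $s+l=\pi(s)$ and $|\pi(s)-\pi(t)|<M$. The last case has expected count $O(n/B)$, so $\EE A_l^2\le2+o(1)$. Comparing $nT_n$ and $nT_n^\pi$ with $\sqrt v$ gives
\[
\limsup_n\EE p_n\le\Pr(\chi_1^2\le v^{-1/2})+4v^{-1/2}.
\]
For large $M$, the rejection probability under $H_0$ is therefore close to $1$. \citet{betken} note the same distinction between the two null hypotheses for their bootstrap.

\paragraph{Growing Number of Lags}
Let $X$ and $Y$ be independent copies of $U$ with $M=2$, so that each has lag-one correlation $1/3$. Take $n=b^8$, $B=b^7$ and $L=b^3$. Then $nT_n^\pi=\sum_lA_l^2+O_P(L/\sqrt n)$, and
\[
\EE(A_l^2\mid\pi)=1+\frac{2}{9N}\,\#\{t<N:|\pi(t+1)-\pi(t)|=1\}.
\]
The count is $N-1$ for the identity, and $N-N/b+O_P(1)$ uniformly in $l$ for random $\pi$. So permuting lowers the conditional mean of $\sum_lA_l^2$ by $(2/9+o_P(1))b^2$.

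The pairing count in Lemma~\ref{lem:count}(b) gives $\Cov(A_l^2,A_{l'}^2\mid\pi)=2\Cov(A_l,A_{l'}\mid\pi)^2+O(1/n)$. The covariance on the right is bounded. For $|l-l'|>2$ it vanishes for the identity and has mean absolute value $O(1/B)$ for random $\pi$, since it involves only indices in different blocks with adjacent images. The conditional variance of $\sum_lA_l^2$ is thus $O_P(L+L^2/B)=O_P(b^3)$. The shift dominates the fluctuations, and the test rejects with probability tending to $1$ although the series are independent.

\paragraph{Degenerate Statistic}
Let $X_t=(\xi_t,\xi_{t+1})$ and $Y_t=(\eta_t,\eta_{t+1})$, where all $\xi_t,\eta_t$ are independent fair signs, and take $M=L=2$. Use $\tau=(\dcov)^2+D^2$, where now $D$ is the covariance of the first coordinates minus that of the second. The sample version $\hat D$ telescopes on the observed data, so $T_n=O_P(n^{-2})$ by (\ref{eq:key}) below. After permutation, at lag $0$,
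\[
n\hat D=\sum_{t=2}^n\xi_t\big(\eta_{\pi(t)}-\eta_{\pi(t-1)+1}\big)+O(1).
\]
With probability tending to $1$, at least $B/4$ of the coefficients of the $\xi_t$ are $\pm2$. Hence $n^2T_n^\pi\to\infty$ in probability, and the rejection probability tends to $0$ instead of $\alpha$.

\section{Conclusion}
A block permutation preserves almost all local structure within a series and separates almost every observation from its partner. Together with one cluster count, these two facts give validity and consistency at every block length allowed by (A4).

Three questions are not settled here. The first is how fast $L$ may grow, relative to the block length, before validity fails. The second is which mixing rates can replace (A2); this matters for autoregressive models. The third is whether the results extend to statistics that select a scale from the data, such as multiscale graph correlation.

\clearpage
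\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Lemmas}
The constant $C$ and the implied constants never depend on $n$, $l$ or $\pi$. We write $\|\cdot\|$ for the $L^2$ norm.

\begin{lemma}\label{lem:block}
The map $\pi$ is at most two-to-one, and it has the following properties.
\begin{itemize}
\item[(a)] For all $t$, $a$ and $d\ge0$, $\Pr(|\pi(t)-a|\le d)\le4d/n+2/B$.
\item[(b)] Fix $d$. Among the pairs $(s,t)$ with $|s-t|\le d$ or $|\pi(s)-\pi(t)|\le d$, all but $O(B)=o(n)$ satisfy $\pi(t)-\pi(s)=t-s$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $Bb<n+B\le2n$, no value is taken three times and fewer than $B$ are taken twice. Before $n$ is subtracted, the $t$-th entry is uniform on $B$ points spaced $b$ apart. At most $2(2d/b+1)$ of them end up within $d$ of $a$, which gives (a). The domain of $\pi$ splits into at most $B+1$ intervals on which $\pi$ is a translation. A pair in (b) can fail only if $s$ is within $d$ of an end of its interval or the value $\pi(t)$ is taken twice.
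\end{proof}

Call a family of $O(n)$ variables \emph{sparse} if each is a function of the observations at $O(1)$ times, and each time is used by $O(1)$ of them. For fixed $\pi$, the pairs (\ref{eq:pairs}) are sparse. Two members are \emph{neighbors} if they use times less than $M$ apart, so each has $O(1)$ neighbors, itself included. This relation splits the positions of a tuple of members into connected \emph{clusters}. Different clusters are independent by (A2). A cluster of given size can be filled in $O(n)$ ways, since its first entry leaves $O(1)$ choices for the others.

Given a law $Q$ with finite moments, define
\[
h_k(z_1,\ldots,z_k)=\binom mk\int h\;d(\delta_{z_1}-Q)\cdots d(\delta_{z_k}-Q)\,dQ^{m-k}.
\]
Then $h_0=\tau(Q)$. For $k\ge1$, $h_k$ has polynomial growth and integrates to zero against $Q$ in each argument. Writing $F=Q+(F-Q)$ gives
\begin{equation}\label{eq:hoeffding}
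\tau(F)=\sum_{k=0}^m\int h_k\,dF^k,\qquad\text{so}\qquad
\hat\tau_l^\pi=\tau(Q)+\sum_{k=1}^mV_k,\quad V_k=N^{-k}\sum_{t_1,\ldots,t_k}h_k(Z_{t_1},\ldots,Z_{t_k}).
\end{equation}

\begin{lemma}\label{lem:count}
\begin{itemize}
\item[(a)] Fix $\pi$. If all but $K$ of the pairs $Z_t$ have law $Q$, then $\|V_k\|\le C\big((K+\sqrt N)/N\big)^k$.
\item[(b)] Let $(\zeta_t)$ be a sparse family of centered variables whose moments of each order are uniformly bounded. If $S=n^{-1/2}\sum_t\zeta_t$ has $\Var S\to v\ge0$, then $S\Rightarrow\mathcal N(0,v)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Expand $N^{2k}\EE V_k^2$ into bounded terms indexed by $2k$-tuples. A term vanishes if some singleton cluster has law $Q$. A remaining tuple with $j$ singletons has at most $(2k-j)/2$ other clusters. There are $O(K^jN^{(2k-j)/2})=O((K+\sqrt N)^{2k})$ such tuples.

(b) Expand $n^{k/2}\EE S^k$ in the same way. Tuples with a singleton contribute $0$, and those with fewer than $k/2$ clusters contribute $o(n^{k/2})$. In the rest, $k$ is even and the clusters form one of the $(k-1)!!$ pairings of the positions. Each pairing contributes a sum of products of covariances. Extending this sum to all tuples gives $(n\Var S)^{k/2}$ and adds only $O(n^{k/2-1})$ non-zero terms. So the moments of $S$ converge to those of $\mathcal N(0,v)$.
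\end{proof}

\begin{lemma}\label{lem:kernel}
Take $Q=P$.
\begin{itemize}
\item[(a)] $h_0=0$, and $h_1=0$ $P$-almost everywhere.
\item[(b)] $h_2(z,z')=\sum_{j\ge1}e_j(z)e_j(z')$ $P^2$-almost everywhere, where $\sum_je_j^2$ has polynomial growth and, under $P$, each $e_j(X,Y)$ has mean zero given $X$ and mean zero given $Y$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H$ be the integral operator on $L^2(P)$ with kernel $h_2$. For bounded $f$ with $\int f\,dP=0$ and small $|\varepsilon|$, (A6) and (\ref{eq:hoeffding}) give $h_0=0$ and
\[
0\le\tau\big((1+\varepsilon f)P\big)=\varepsilon\langle h_1,f\rangle+\varepsilon^2\langle Hf,f\rangle+O(\varepsilon^3).
\]
Hence $\langle h_1,f\rangle=0$ and $\langle Hf,f\rangle\ge0$. Since also $\langle h_1,1\rangle=0$ and $H1=0$, we obtain (a) and $H\ge0$.

The spectral theorem now gives $h_2=\sum_je_j\otimes e_j$ in $L^2(P^2)$, so $\langle Hf,f\rangle=\sum_j\langle e_j,f\rangle^2$. This vanishes for $f=1$. It also vanishes for bounded centered $f$ depending on $x$ alone or on $y$ alone, because $(1+\varepsilon f)P$ is then a product law. Thus both conditional means of $e_j$ are zero.

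Choose a positive polynomial $w$ with $|h_2(z,z')|\le w(z)w(z')$. For every finitely supported unit vector $a$ and every Borel set $A$,
\[
\int_A\sum_ja_je_j\,dP\le\langle H\mathbf 1_A,\mathbf 1_A\rangle^{1/2}\le\int_Aw\,dP .
\]
So $\sum_ja_je_j\le w$ almost everywhere. A countable dense set of $a$ gives $\sum_je_j^2\le w^2$ outside a null set, on which we set every $e_j=0$. The series in (b) then converges absolutely everywhere.
\end{proof}

\section{Theorem Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The first claim is Lemma~\ref{lem:count}(a) with $Q=F_l$ and $K=0$.

Next fix $\pi$ and take $Q=P$. Let $K_l$ count the $t\le N$ with $|t+l-\pi(t)|<M$. All other $Z_t$ have law $P$, so $\|V_1\|\le CK_l/N$ by Lemma~\ref{lem:kernel}(a). For $k\ge2$, Lemma~\ref{lem:count}(a) and $K_l\le N$ give $\|V_k\|\le C(K_l+1)/N$. Therefore
\begin{equation}\label{eq:key}
\Big\|\frac{n-l}{n}\,\hat\tau_l^\pi\Big\|\le C\,\frac{K_l+1}{n}.
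\end{equation}
For the identity and $l\ge M$, we have $K_l=0$ and $\tau(F_l)=0$. These lags contribute an error $O(L/n)$ to $T_n$, and the lags $l<M$ contribute $O(n^{-1/2})$ by the first claim.

For random $\pi$, an index $t$ is counted in fewer than $2M$ of the $K_l$, and only if $|\pi(t)-t|\le L+M$. Lemma~\ref{lem:block}(a) gives $\EE\sum_lK_l=O(L+n/B)$. Summing (\ref{eq:key}) over $l$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Theorem~\ref{thm:conv} gives $T_n\to0$. Assume now that the series are independent and $L$ is fixed.

\emph{Step 1: a sum of squares.} Fix $\pi$. Every $Z_t$ has law $P$, so Lemmas~\ref{lem:count}(a) and~\ref{lem:kernel}(a) give $N\hat\tau_l^\pi=N^{-1}\sum_{s,t}h_2(Z_s,Z_t)+o_P(1)$. The function $\rho=h_2-\sum_je_j\otimes e_j$ vanishes $P^2$-almost everywhere. Hence $\rho(Z_s,Z_t)=0$ almost surely unless $|s-t|<M$ or $|\pi(s)-\pi(t)|<M$. These remaining terms are sparse, so $N^{-1}\sum_{s,t}\rho(Z_s,Z_t)$ has variance $O(1/n)$. By Lemma~\ref{lem:block}(b), its mean tends to $\sum_{|d|<M}\EE\rho((X_0,Y_0),(X_d,Y_d))$. Thus, for a constant $\mu$ that does not depend on $\pi$,
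\begin{equation}\label{eq:squares}
nT_n^\pi=\mu+\sum_{l=0}^L\sum_{j\ge1}(S_{lj}^\pi)^2+o_P(1),\qquad
S_{lj}^\pi=\frac1{\sqrt{n-l}}\sum_{t=1}^{n-l}e_j(X_{t+l},Y_{\pi(t)}).
\end{equation}

\emph{Step 2: independent limits.} Let $\pi_0$ be the identity and $\pi_1,\ldots,\pi_r$ be independent block permutations. By Lemma~\ref{lem:block}(a), for $i\ne i'$,
\begin{equation}\label{eq:apart}
\#\{s:|\pi_i(s)-\pi_{i'}(s)|\le2M+L\}=o(n)
\end{equation}
in probability. By conditioning, it suffices to treat deterministic sequences that satisfy (\ref{eq:apart}), provided the limit is the same for all of them.

Put $\kappa(d,d')=\EE\,e_j(X_0,Y_0)e_{j'}(X_d,Y_{d'})$. It vanishes if $|d|\ge M$ or $|d'|\ge M$: integrate out $X_0$ or $Y_0$ first and use Lemma~\ref{lem:kernel}(b). Independence and stationarity give
\[
\Cov\big(S_{lj}^{\pi_i},S_{l'j'}^{\pi_{i'}}\big)=\frac{1+o(1)}n\sum_{s,t}\kappa\big(t-s+l'-l,\ \pi_{i'}(t)-\pi_i(s)\big).
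\]
Only pairs with $|t-s|<M+L$ contribute. By Lemma~\ref{lem:block}(b), all but $o(n)$ of them have $\pi_{i'}(t)=\pi_{i'}(s)+t-s$. For $i=i'$ the covariance therefore tends to $\sum_d\kappa(d+l'-l,d)$, whatever $i$ is. For $i\ne i'$ it tends to $0$ by (\ref{eq:apart}).

Apply Lemma~\ref{lem:count}(b) to finite linear combinations. The arrays $S^{\pi_0},\ldots,S^{\pi_r}$ converge jointly, in finite-dimensional distributions, to independent copies of one centered Gaussian array $(G_{lj})$. Each summand of $S_{lj}^\pi$ has $O(1)$ neighbors, so $\EE(S_{lj}^\pi)^2\le C\int e_j^2\,dP$ with $C$ free of $j$. This bound is summable, so the tails of the series in (\ref{eq:squares}) are uniformly small in mean. Hence
\[
(nT_n^{\pi_0},\ldots,nT_n^{\pi_r})\Rightarrow(\mu+W_0,\ldots,\mu+W_r),
\]
where the $W_i$ are independent copies of $W=\sum_{l,j}G_{lj}^2$, and $\EE W<\infty$.

\emph{Step 3: the p-value.} Some entry $G$ of the array has positive variance, since otherwise $nT_n\to\mu$ in probability. Write $G_{lj}=c_{lj}G+G_{lj}'$ with the array $G'$ independent of $G$. Given $G'$, the variable $W$ is a quadratic polynomial in $G$ with leading coefficient $\sum c_{lj}^2\in[1,\infty)$. So $W$ has no atoms, and by symmetry
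\[
\EE p_n^r=\Pr\big(T_n^{\pi_i}>T_n\text{ for }i=1,\ldots,r\big)\to\Pr\Big(W_0<\min_{1\le i\le r}W_i\Big)=\frac1{r+1}.
\]
These are the moments of the uniform law, so $\Pr(p_n\le\alpha)\to\alpha$.

\emph{Distance covariance and HSIC.} Both have the form $\tau(F)=\sum_{i,j}\Cov_F(u_i(X),v_j(Y))^2$, where $u_i$ and $v_j$ are coordinates of feature maps with $\sum u_i^2$ and $\sum v_j^2$ of polynomial growth \citep{gretton,lyons}. Center them under $P$. The $\varepsilon^2$ coefficient of $\tau((1+\varepsilon f)P)$ is then $\sum_{i,j}\langle u_iv_j,f\rangle^2$, so the products $u_i(x)v_j(y)$ serve as the functions in Lemma~\ref{lem:kernel}(b). Non-constant marginals admit a dependent coupling, so by (A6) some $u_i(X)$ and some $v_j(Y)$ are non-constant. The corresponding lag-$0$ entry of the Gaussian array has variance
\[
\sum_d\EE[u_i(X_0)u_i(X_d)]\;\EE[v_j(Y_0)v_j(Y_d)].
\]
By Parseval's identity, this is a positive multiple of the integral of the product of two spectral densities. Both are non-negative, non-zero trigonometric polynomials, so the variance is positive and $W$ has no atoms.
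\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Only lags $l<M$ can have $\tau(F_l)>0$. Under $H_A$, the sum $\sum_{l=0}^L\tau(F_l)$ is therefore bounded away from $0$, and it equals $c$ when $L\ge M$. By Theorem~\ref{thm:conv}, $T_n$ differs from this sum by $o_P(1)$, while $T_n^\pi=o_P(1)$. Markov's inequality gives
\[
\Pr(p_n>\alpha)\le\frac{\EE p_n}{\alpha}=\frac{\Pr(T_n^\pi>T_n)}{\alpha}\to0.\qedhere
\]
\end{proof}

\paragraph{Unbiased and Normalized Measures}
For the U-statistic with kernel $h$, (\ref{eq:hoeffding}) holds with averages over distinct indices, and Lemma~\ref{lem:count}(a) has fewer tuples to count. The only other change is the omission of $N^{-1}\sum_th_2(Z_t,Z_t)$ in Step 1. This average tends to $\int h_2(z,z)\,dP$, so it only shifts $\mu$.

Distance correlation and normalized HSIC divide by the geometric mean of two such statistics, each computed from one series. At lag $0$, these tend to positive constants that do not depend on $\pi$, by the count in Lemma~\ref{lem:count}(a) with $K=0$. The terms involving the first or last $L$ indices have total absolute contribution $O_P(L/n)$, so the convergence is uniform in $l\le L$. Every $\hat\tau_l^\pi$ is thus multiplied by the same positive constant, up to a uniform factor $1+o_P(1)$. Theorems~\ref{thm:valid} and~\ref{thm:cons} carry over, with $c$ rescaled.

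\end{document}
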